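# Traps in Gaussian Match-and-Copy

Claude

*Autonomous unpublished manuscript*

### A $d^{3/4}$ Context-Length Threshold for Global Convergence with Few Samples

**Abstract.** Gonon, Cordonnier and Boumal proved that a minimal induction head, trained with the square loss on Gaussian Match-and-Copy, aligns with the max-margin separator. They assume that the loss vanishes and that the trajectory satisfies several regularity conditions. For small training sets, we determine up to logarithmic factors how long the context can be before these assumptions stop being removable. Consider exact match and exact copy in dimension $d\to\infty$, with $n\le d^{1/4}/\log d$ sequences of length $T$ and a step size at most the inverse smoothness constant. If $T\le d^{3/4}/\log d$, then with high probability gradient descent drives the loss to zero and aligns with the max-margin separator from every initialization. If $d^{3/4}\log d\le T\le c_0d$, for an absolute constant $c_0$, then with probability at least $1-2^{-n}-o(1)$ it fails from an open set of initializations, although all their geometric assumptions hold. The failing runs spread the attention of one sequence over about $\sqrt d$ distractors, and their limiting retrieval accuracy on new prompts is $o(1)$. These initializations are constructed far from the origin.

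## 1 Introduction

When is gradient descent bound to learn an induction head? Gonon, Cordonnier and Boumal [1] introduced Gaussian Match-and-Copy (GMC) as a task on which such questions can be studied exactly. A model must find the context token that matches a query and output its successor. Their theory concerns the following model, in which a frozen previous-token head shifts the keys by one position.

**Definition 1.1 (Minimal model with exact match and copy [1]).** For each $i\in[n]$, independently draw tokens $e^{(i)}_1,\dots,e^{(i)}_T\sim\mathcal N(0,\mathrm{Id}/d)$ and a uniform match position $y_i\in[T-1]$. Position $t\in[T-1]$ has key $k_{it}=e^{(i)}_t$ and value $v_{it}=e^{(i)}_{t+1}$. The query is $q_i=k_{iy_i}$, and the positions $t\ne y_i$ are *distractors*. For $W\in\mathbb R^{d\times d}$, set

$$a_i(W)=\operatorname{softmax}\big((k_{it}^\top Wq_i)_t\big),\qquad f_i(a)=\tfrac12\Big\|\sum_ta_tv_{it}-v_{iy_i}\Big\|^2,\qquad L(W)=\sum_if_i(a_i(W)).$$

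Gradient descent (GD) is $W_{\tau+1}=W_\tau-\eta\nabla L(W_\tau)$. The max-margin separator $\hat W$ is the matrix of least Frobenius norm with $(k_{iy_i}-k_{it})^\top Wq_i\ge1$ for all $i$ and all $t\neq y_i$.

The main theorem of [1] gives $\|W_\tau\|\sim\frac12\|\hat W\|\log\tau$ and convergence in direction to $\hat W$, under nine assumptions. Assumptions (A1)–(A4) concern the data. Assumptions (A5)–(A6) require vanishing loss and square-summable gradients, and (A7)–(A9) constrain the tail of the trajectory. The paper does not characterize when optimization succeeds. It also leaves open whether the square loss has locally optimal directions other than $\hat W$.

**Contributions.** We address both questions for $n\le d^{1/4}/\log d$, large $d$, and step sizes at most the inverse smoothness constant.

(i) **An unconditional theorem below $d^{3/4}$.** For $T\le d^{3/4}/\log d$, with high probability, the conclusion of [1] holds from every initialization, with no assumption on the trajectory.

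(ii) **Traps above $d^{3/4}$.** For $d^{3/4}\log d\le T\le c_0d$, with probability at least $1-2^{-n}-o(1)$, an open set of initializations converges in direction to a different separator and never reaches zero loss. The exponent in (i) is therefore optimal.

(iii) **Loss of retrieval.** In the limit, the trapped runs retrieve with probability $o(1)$ on new prompts. When $n/\log d\to\infty$, the max-margin separator of the same data retrieves with probability $1-o(1)$.

## 2 Related Work

**Max-margin bias in attention.** GD on separable logistic regression converges in direction to the max-margin classifier [2, 3]. Tarzanagh et al. [4] developed an attention counterpart for linear prediction heads. They showed that GD can converge to locally optimal token selections, and that overparameterization helps to remove them. Vasudeva et al. [5] proved global convergence of normalized GD for a linear head, assuming a small initialization, equal scores for non-optimal tokens, and near-orthogonality. In their Gaussian example, near-orthogonality is obtained for $d=\tilde\Omega(n^2T^2)$. Goel et al. [6] obtain global guarantees for square-loss regression with a modified algorithm and a small initialization.

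**Selecting several tokens.** For nonlinear heads, [4, Section 6] proposed a separator that ties several logits together, and supported it experimentally. Li et al. [7] proved such a description for a convex next-token log-loss, and also studied local directions for more general losses. Our limiting separators have this form.

**Positioning and novelty.** To our knowledge, no earlier work gives matching bounds on the context length at which traps appear for this model. Part (i) extends beyond $T\approx\sqrt d$, where conditions of the form "coherence at most $1/T$" stop holding. Comparing the decrease of $\log L$ with the length of the path is an idea from [3, 8]. We adapt it to limits of positive loss, where the gradient coefficients have both signs. Leave-one-out arguments such as the one in Appendix D are standard in the study of support vectors [9].

## 3 A Threshold for Global Convergence

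### 3.1 Overview and main result

We write $\|\cdot\|$ for Euclidean and Frobenius norms. Let $H=\sup_W\|\nabla^2L(W)\|_{\rm op}$. It is finite because the Hessian is a polynomial in the attention weights. In the statements below, $o(1)$ refers to $d\to\infty$, uniformly over the allowed $n$ and $T$.

**Theorem 3.1 (Threshold for traps).** *There are absolute constants $c,c_0>0$ such that the following holds for the model of Definition 1.1 with $1\le n\le d^{1/4}/\log d$.*

*(a) Let $3\le T\le d^{3/4}/\log d$. With probability $1-o(1)$, for every $\eta\in(0,1/H]$ and every $W_0$, as $\tau\to\infty$,*

$$L(W_\tau)=\Theta(1/\tau)\qquad\text{and}\qquad W_\tau/\log\tau\to\hat W/2 .$$

*(b) Let $d^{3/4}\log d\le T\le c_0d$. With probability at least $1-2^{-n}-o(1)$, assumptions (A1)–(A4) of [1] hold, and for every $\eta\in(0,1/H]$ there is a nonempty open set of initializations from which:*

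1. *the attention of one sequence converges to a distribution whose support is a set $F$ of distractors, with $c\sqrt{d/\log d}\le|F|\le\sqrt d\log d$;*
2. *the loss converges to a limit equal to $\frac12+o(1)$;*
3. *$\|W_\tau\|\to\infty$, and $W_\tau/\|W_\tau\|$ converges to a direction different from that of $\hat W$.*

The constants in $\Theta(1/\tau)$ may depend on the data and the run. When $n\to\infty$, the probability that every initialization succeeds falls from $1-o(1)$ to $o(1)$ across a window of ratio $\log^2d$ in $T$.

Let $\operatorname{Acc}(W)$ be the probability that the match has the strictly largest logit on a new GMC sequence of length $T$.

**Corollary 3.2 (New prompts).** *The runs constructed in Theorem 3.1(b) satisfy $\lim_\tau\operatorname{Acc}(W_\tau)=o(1)$. If $n/\log d\to\infty$, then in both regimes $\operatorname{Acc}(\hat W)=1-o(1)$ with probability $1-o(1)$.*

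The proofs are in Appendices A–E. The rest of this section introduces the objects they use and explains the exponent.

### 3.2 Stationary attention

We drop the index $i$ when discussing one sequence. Let $x_{it}=k_{it}q_i^\top$ and $\bar v=\sum_ta_tv_t$. Then

$$\nabla L=\sum_{i,t}g_{it}x_{it},\qquad g_t=a_t\lambda_t(a),\qquad\lambda_t(a)=\langle v_t-\bar v,\ \bar v-v_y\rangle,\qquad\sum_tg_t=0. \tag{1}$$

The vector $\lambda(a)$ differs from $\nabla f(a)$ by a constant vector, and $\lambda_y=-2f(a)$.

Call a probability vector $a$ *stationary* if $a_t\lambda_t(a)=0$ for all $t$, and let $F$ be its support. Suppose the values are linearly independent, so that $f$ is strongly convex. Then $a$ minimizes $f$ on the affine hull of its face of the simplex, so $F$ determines $a$. There are two cases.

- *Solved:* $F=\{y\}$. We let $N$ be the set of distractors and $B=\emptyset$.
- *Unsolved:* $y\notin F$. We set $N=\{t:\lambda_t>0\}$ and $B=\{t:\lambda_t<0\}$, so that $y\in B$.

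Giving attention to a position in $N$ raises the loss, and giving it to a position in $B$ lowers the loss. In the unsolved case $a$ minimizes $f$ over probability vectors that vanish on $B$. Hence $B$ also determines $a$.

A *stationary profile* is a choice of one stationary vector per sequence. There are finitely many profiles.

### 3.3 A geometric event on GMC data

Let $\mu=C_1\sqrt{(\log d)/d}$ and $\rho=C_1\sqrt{(T+\log d)/d}$ for a large absolute constant $C_1$. Choose $c_0$ so that $\rho\le1/10$ when $T\le c_0d$ and $d$ is large. Let $\mathcal E$ be the event that:

- every entry of the Gram matrix of all $nT$ tokens is within $\mu$ of the corresponding entry of the identity;
- the Gram matrix of each context is within $\rho$ of the identity in operator norm;
- for every unsolved stationary vector, $F$, $N$ and $B$ partition the positions.

The last condition holds almost surely. Indeed, for a fixed $F\not\ni y$ and $t\notin F\cup\{y\}$, the number $\lambda_t$ is a nonconstant affine function of $v_t$ with coefficients independent of $v_t$. Gaussian concentration [10, Theorems 2.8.1 and 4.6.1] then gives $\mathbb P(\mathcal E)\ge1-d^{-3}$.

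Let $K_i$ be the matrix of keys of sequence $i$. Write the Gram matrix of the $x_{it}$ as $G=G^0+G^1$. Here $G^0$ has diagonal blocks $\|q_i\|^2K_i^\top K_i$, and $G^1$ has off-diagonal blocks $\langle q_i,q_l\rangle K_i^\top K_l$.

**Lemma 3.3.** *On $\mathcal E$, for large $d$:*

1. *each block of $G^1$ has operator norm at most $2\mu$, and the spectra of $G^0$ and $G$ lie in $[\frac12,2]$;*
2. *assumptions (A1)–(A4) of [1] hold;*
3. *every unsolved stationary vector with $N\neq\emptyset$ has $|F|\ge0.3/\mu$.*

*Proof.* The first claim follows from the definition of $\mathcal E$ and $n\mu=o(1)$.

The matrix $2\,\mathrm{Id}$ is feasible for the max-margin problem, which is (A1). The features are linearly independent, as are the values of each sequence, which gives (A2) and (A3). For distractors $s,t$ we have $\langle v_s-v_y,v_t-v_y\rangle\ge1-4\mu>0$, which is (A4).

For $s\in N$ we have $0<\lambda_s\le3\mu-\|\bar v\|^2\le3\mu-0.9/|F|$. ∎

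### 3.4 Where the exponent comes from

This subsection is informal and is not used in the proofs.

Under the square loss, averaging several wrong values is better than copying one of them. Values have inner products of order $d^{-1/2}$, so averaging stops paying at about $|F|\approx\sqrt d$ tokens. GD then pushes the other distractors down.

The coefficients in (1) sum to zero. When the gap between $F$ and the rejected distractors grows by one, the rejected logits therefore fall by only about $|F|/T$. The match is not pushed down, but its key has an accidental overlap of order $\sqrt{|F|/d}$ with the separating vector. It sinks faster than the rejected distractors if this overlap is negative and exceeds $|F|/T$ in size. The two quantities balance at $T=\sqrt{d|F|}\approx d^{3/4}$.

## 4 Conclusion

For $n\le d^{1/4}/\log d$, the max-margin theorem of [1] needs no trajectory assumptions up to context length about $d^{3/4}$. From there up to $c_0d$, its success assumption cannot be deduced from its geometric assumptions. Our traps are built far from the origin, and we do not show that zero or small random initializations enter them. Other open questions are the threshold for larger $n$, its exact logarithmic factor, and the effect of query and target noise.

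## Appendix A. Gradient Descent Near a Stationary Profile

This appendix is deterministic. Fix data in $\mathcal E$, a step size $\eta\le1/H$, and a stationary profile $a^*$. The constants $c,C$, and those implicit in $\asymp$, may depend on these choices. They do not depend on time or on the parameters $\varepsilon,R$ below.

### A.1 Notation and local estimates

Let $I$ be the set of unsolved sequences. Put $\kappa_i=1$ for $i\in I$ and $\kappa_i=\frac12$ otherwise. We also write $N$ and $B$ for the sets of pairs $j=(i,t)$ with $t\in N_i$ and $t\in B_i$, respectively.

Let $\mathcal V$ be the space of matrices whose logits $\langle x_{it},\cdot\rangle$ are constant on each $F_i$, and let $P$ be the orthogonal projection onto $\mathcal V$. For $j=(i,t)\in N\cup B$ and any $s\in F_i$, define

$$\tilde x_j=\kappa_i^{-1}P(x_{is}-x_{it}),\qquad m_j(W)=\langle\tilde x_j,W\rangle .$$

The $\tilde x_j$ do not depend on $s$ and are linearly independent. Let $\hat U$ be the element of $\mathcal V$ of least norm with $m_j\ge1$ for all $j\in N$. If $I=\emptyset$, then $\hat U=\hat W/2$. Finally, set

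$$\Delta=L-\sum_if_i(a_i^*),\quad Z=\sum_{j\in N\cup B}e^{-m_j},\quad Z_B=\sum_{j\in B}e^{-m_j},\quad Q=\sum_{i\in I}\|a_i-a_i^*\|^2,$$

and $\mathcal U_\varepsilon=\{W:\max_i\|a_i(W)-a_i^*\|\le\varepsilon\}$.

**Lemma A.1.** *For small $\varepsilon$, the matrix $W-PW$ is bounded on $\mathcal U_\varepsilon$, and the following hold there.*

1. *$c(Z+Q)-CZ_B\le\Delta\le C(Z+Q)$.*
2. *$\|\nabla L\|^2\ge c(Z^2+Q)$.*
3. *$-P\nabla L=\sum_j\pi_j\tilde x_j$, with $\pi_j>0$ on $N$, $-CZ_B\le\pi_j<0$ on $B$, and $|\sum_j\pi_j-\Delta|\le C(Q+\varepsilon Z)$.*
4. *$L(W)-L(W-\eta\nabla L)\ge(1-C\varepsilon)\,\eta\|P\nabla L\|^2$.*

*Proof.* The matrix $W-PW$ is determined by the log-ratios of attention weights within the sets $F_i$, and these are bounded. Hence $a_{it}\asymp e^{-\kappa_im_{it}}$ for $t\notin F_i$.

(1) For an unsolved sequence,

$$f(a)-f(a^*)=\sum_{t\notin F}\lambda_t(a^*)a_t+\tfrac12\Big\|\sum_t(a_t-a_t^*)v_t\Big\|^2. \tag{2}$$

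For a solved sequence, $f(a)\asymp\sum_{t\ne y}a_t^2$. Sum over sequences.

(2) Linear independence gives $\|\nabla L\|\asymp\|g\|$. For a solved sequence, $|g_y|=2a_yf(a)$. For an unsolved one, $|g_t|\asymp a_t$ off $F$ and $|g_t|\asymp|\lambda_t(a)|$ on $F$. Strong convexity then gives

$$c\|a-a^*\|^2\le\langle\lambda(a)-\lambda(a^*),a-a^*\rangle\le C\|g\|\,\|a-a^*\|.$$

These estimates imply the claim.

(3) Since $\sum_tg_{it}=0$, the expansion holds with $\pi_{it}=\kappa_ig_{it}$. For an unsolved sequence, the signs follow by continuity. By (2), its coefficients sum to $f(a)-f(a^*)+O(\|a-a^*\|^2)$.

For a solved sequence, (A4) gives $\lambda_t\ge c(1-a_y)-C(1-a_y)^2>0$ for $t\neq y$. Its coefficients sum to $-g_y/2=a_yf(a)$.

(4) The gradient is bounded, so the attention mass outside the sets $F_i$ is $O(\varepsilon)$ along the whole step. The derivative of the attention in a unit direction of $\mathcal V$ is at most a constant times this mass. Since $\nabla L$ is a polynomial in the attention, $\|\nabla^2L\,P\|_{\rm op}\le C\varepsilon$ along the step. Taylor's formula bounds the decrease from below by

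$$\eta\|\nabla L\|^2-\tfrac{\eta^2}2\Big((H+C\varepsilon)\|\nabla L-P\nabla L\|^2+C\varepsilon\|P\nabla L\|^2\Big).$$

Now use $\eta H\le1$. ∎

### A.2 An energy inequality

Write $\Lambda_\tau=\log(1/\Delta_\tau)$. We use the usual descent inequality

$$L(W_\tau)-L(W_{\tau+1})\ge\tfrac\eta2\|\nabla L(W_\tau)\|^2. \tag{3}$$

**Lemma A.2.** *Suppose $W_\sigma\in\mathcal U_\varepsilon$ and $Z_\sigma\le C\Delta_\sigma$ for $\tau_0\le\sigma\le\tau$. With sums over $\tau_0\le\sigma<\tau$, put*

$$S=\eta\sum_\sigma\Delta_\sigma,\qquad\Gamma_j=\eta\sum_\sigma\pi_j(W_\sigma),\qquad D=P(W_\tau-W_{\tau_0})=\sum_j\Gamma_j\tilde x_j.$$

*Then, for small $\varepsilon$,*

$$\|D\|^2\le(1+C\varepsilon)(\Lambda_\tau-\Lambda_{\tau_0})S,\qquad S\le(1+C\varepsilon)\sum_j\Gamma_j+C .$$

*Proof.* By Cauchy–Schwarz and Lemma A.1(4),

$$\|D\|^2\le S\sum_\sigma\frac{\eta\|P\nabla L(W_\sigma)\|^2}{\Delta_\sigma}\le(1+C\varepsilon)S\sum_\sigma\frac{\Delta_\sigma-\Delta_{\sigma+1}}{\Delta_\sigma}.$$

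Each term of the last sum is at most $\Lambda_{\sigma+1}-\Lambda_\sigma$.

For the second inequality, sum Lemma A.1(3) over time. We have $\sum_\sigma Q_\sigma\le C$ by Lemma A.1(2), inequality (3), and the boundedness of $L$. ∎

### A.3 Possible limits of a run

**Proposition A.3.** *Along every GD run, the attention converges to a stationary profile. For that profile, $\Lambda_\tau\to\infty$, the sequence $W_\tau/\Lambda_\tau$ is bounded, and each of its limit points has the form $U=\sum_j\gamma_j\tilde x_j$ with*

$$\gamma\ge0\text{ on }N,\qquad\gamma\le0\text{ on }B,\qquad m_j(U)\ge1\text{ on }N\cup B,\qquad\sum_j\gamma_j(m_j(U)-1)\le0. \tag{4}$$

*If $\sum_{\sigma<\tau}Z_{B,\sigma}=o(\Lambda_\tau)$, then $W_\tau/\Lambda_\tau\to\hat U$.*

*Proof.* By (3), $\nabla L\to0$, so $g\to0$. Every limit point of the attention is therefore stationary. There are finitely many stationary profiles and the increments tend to zero, so the attention converges. Since $g_{iy_i}\ne0$ at every finite $W$, the loss decreases strictly. Hence $\Delta_\tau>0$ and $\Delta_\tau\to0$.

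We claim that $Z_\tau\le C\Delta_\tau$ for large $\tau$. The function $\log Z$ is Lipschitz in $W$ and $Z_\tau\to0$, so the remaining path has infinite length. Follow it from time $\tau$ until its length first reaches one. At the start of each of these steps, $Z_\sigma\ge cZ_\tau$. By (3) and Lemma A.1(2),

$$\Delta_\tau\ge\tfrac12\sum_\sigma\eta\|\nabla L(W_\sigma)\|^2\ge cZ_\tau\sum_\sigma\eta\|\nabla L(W_\sigma)\|\ge cZ_\tau.$$

In particular, $m_j(W_\tau)\ge\Lambda_\tau-C$ for all $j$.

For each small $\varepsilon$, Lemma A.2 now applies from some time $\tau_0$ on. Linear independence gives $\sum_j|\Gamma_j|\le C\|D\|$, so $\|D\|=O(\Lambda_\tau)$. Divide by $\Lambda_\tau$ and pass to a convergent subsequence. We obtain the signs and margins in (4), together with $\|U\|^2\le(1+C\varepsilon)\sum_j\gamma_j$. Let $\varepsilon\to0$ and use $\|U\|^2=\sum_j\gamma_jm_j(U)$ to get the last inequality in (4).

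Under the final hypothesis, $\gamma=0$ on $B$. Then $\|U\|^2\le\sum_j\gamma_j\le\langle U,\hat U\rangle$, so $\|U\|\le\|\hat U\|$. Since $U$ is feasible for the problem defining $\hat U$, we get $U=\hat U$. ∎

### A.4 A sufficient condition for a trap

**Proposition A.4.** *Suppose $N\neq\emptyset$ and $m_b(\hat U)>1$ for all $b\in B$. Then, from a nonempty open set of initializations, the attention converges to $a^*$ and $W_\tau/\Lambda_\tau\to\hat U$.*

*Proof.* Choose $\theta>0$ with $m_b(\hat U)\ge1+2\theta$ on $B$. By linear independence, some $W^\circ\in\mathcal V^\perp$ realizes the ratios of $a_i^*$ within every $F_i$. Take $\varepsilon$ small, then $R$ large, and let

$$\|W_0-W^\circ-R\hat U\|<e^{-R}.$$

Some constraint in $N$ is active at $\hat U$. Thus $Z_0\asymp e^{-R}$, $Z_{B,0}\le Ce^{-(1+2\theta)R}$, $Q_0\le Ce^{-2R}$ and $\Delta_0\le Ce^{-R}$. We prove by induction that

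$$W_\tau\in\mathcal U_\varepsilon\qquad\text{and}\qquad Z_{B,\tau}\le2\varepsilon Z_\tau. \tag{5}$$

This holds at time zero. Suppose it holds up to time $\tau$. Lemma A.1(1) gives $Z+Q\asymp\Delta\le\Delta_0$ at all these times, so Lemma A.2 applies with $\tau_0=0$.

By Lemma A.1(3), $\sum_j\pi_j\le\langle\hat U,-P\nabla L\rangle+CZ_B$. Summing over time gives $\sum_j\Gamma_j\le\|\hat U\|\|D\|+C\varepsilon S$. Lemma A.2 then yields

$$S\le(1+C\varepsilon)\|\hat U\|\|D\|+C,\qquad\|D\|\le(1+C\varepsilon)\|\hat U\|(\Lambda_\tau-\Lambda_0)+C .$$

Since $\Lambda_0\ge R-C$, it follows that $\|PW_\tau\|\le(1+C\varepsilon)\|\hat U\|\Lambda_\tau+C$.

Also $m_j(W_\tau)\ge\Lambda_\tau-C$, so $PW_\tau/(\Lambda_\tau-C)$ is feasible for the problem defining $\hat U$. Every feasible $U$ satisfies $\|U-\hat U\|^2\le\|U\|^2-\|\hat U\|^2$. Therefore

$$\|PW_\tau/\Lambda_\tau-\hat U\|\le C\sqrt{\varepsilon+1/R}.$$

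For small $\varepsilon$ and large $R$, each margin of $W_\tau/\Lambda_\tau$ is within $\theta/2$ of the corresponding margin of $\hat U$. Hence

$$Z_{B,\tau}\le Ce^{-\theta\Lambda_\tau}Z_\tau\le\varepsilon Z_\tau. \tag{6}$$

Moreover $Z+Q\le Ce^{-R}$, so the attention is within $Ce^{-R/2}$ of $a^*$, and the next step has length at most $Ce^{-R/2}$. For large $R$ this step stays in $\mathcal U_\varepsilon$ and at most doubles $Z_B/Z$. This proves (5).

For small $\varepsilon$, no other stationary profile is within $\varepsilon$ of $a^*$, so the attention converges to $a^*$. Finally, (6) and $S=O(\Lambda_\tau)$ give $\sum_{\sigma<\tau}Z_{B,\sigma}=o(\Lambda_\tau)$. Apply Proposition A.3. ∎

## Appendix B. Comparison with One Sequence at a Time

From here on, constants are absolute and $d$ is large.

Fix a stationary vector of one sequence. Let $u\in\mathbb R^d$ be the vector of least norm such that, for some $\ell\in\mathbb R$,

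$$\langle k_t,u\rangle=\ell+1\quad(t\in F),\qquad\langle k_t,u\rangle\le\ell\quad(t\in N).$$

If $N=\emptyset$, then $u=0$ and $\ell=-1$. The optimality conditions give $u=\sum_{t\in F\cup N}\beta_tk_t$ with $\sum_t\beta_t=0$. On $N$ we have $\beta_t\le0$, with $\beta_t=0$ unless the constraint is active. We set $\beta=0$ on $B$.

On $\mathcal E$,

$$\|u\|^2=\sum_{t\in N}|\beta_t|,\qquad\|u\|^2\asymp\|\beta\|^2\asymp\frac{|F||N|}{|F|+|N|},\qquad\|\beta\|_1\le C|F|. \tag{7}$$

The first identity is complementary slackness. For the second, the keys are well conditioned, and $|F||N|/(|F|+|N|)$ is the least squared norm of a feasible vector of logits. The third follows from $\|\beta\|_1\le\|u\|^2+\sqrt{|F|}\,\|\beta\|$.

For a stationary profile, define the decoupled coefficients, logits and margins

$$\alpha_i^0=\kappa_i\beta_i/\|q_i\|^2,\qquad z^0=G^0\alpha^0,\qquad m^0_{it}=\ell_i+1-\langle k_{it},u_i\rangle .$$

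Any $U=\sum_j\gamma_j\tilde x_j$ can be written as $U=\sum_{i,t}\alpha_{it}x_{it}$, where $\sum_t\alpha_{it}=0$ and $\alpha_{it}=-\gamma_{it}/\kappa_i$ off $F_i$. Its logits are $z=G\alpha$.

**Lemma B.1.** *Suppose $\gamma\ge0$ and $m_j(U)\ge1$ on $N$, and $\gamma\le0$ on $B$. Then, for each $i$,*

$$\langle\alpha_i-\alpha_i^0,z_i-z_i^0\rangle\le\sum_{t\notin F_i}\gamma_{it}(m_{it}(U)-1)+\sum_{b\in B_i}|\gamma_{ib}|\,(m^0_{ib}-1)_+ .$$

*Proof.* Put $\gamma^0_{it}=-\kappa_i\alpha^0_{it}$ off $F_i$. Both coefficient vectors sum to zero, and both logit vectors are constant on $F_i$. The left side therefore equals

$$\sum_{t\notin F_i}\Big[\gamma(m-1)-\gamma(m^0-1)-\gamma^0(m-1)+\gamma^0(m^0-1)\Big]_{it}.$$

The fourth term vanishes by complementary slackness, and the third is nonpositive. The second is nonpositive on $N_i$ and at most $|\gamma|(m^0-1)_+$ on $B_i$. ∎

## Appendix C. Proof of Theorem 3.1(a)

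Assume $T\le d^{3/4}/\log d$. We show that (4) has no solution when some sequence is unsolved. For an unsolved stationary vector, put $\delta=-\ell$ and $h=\min(|F|,|B|)\ge1$.

### C.1 The rejected logits fall

**Lemma C.1.** *On $\mathcal E$, every unsolved stationary vector satisfies*

$$\delta\ge d^{-1/4},\qquad\|u\|^2\le Cd(\log d)^{-3/2}\delta^2 .$$

*Proof.* This is immediate if $N=\emptyset$. Otherwise $T\ge|F|\ge0.3/\mu$, and so $\rho\le C\sqrt{T/d}$. Sum the active constraints over $A=\{t\in N:\beta_t<0\}$ to get

$$|A|\,\ell\le-\|u\|^2+\rho\sqrt{|N|}\,\|\beta\|.$$

By (7), the last term divided by $\|u\|^2$ is at most $CT/\sqrt{d|F|}\le C(\log d)^{-3/4}$. Hence

$$\delta\ge\frac{\|u\|^2}{2|N|}\ge\frac{c|F|}T.$$

Both claims follow from $\|u\|^2\le C|F|$ and $|F|\ge0.3/\mu$. ∎

### C.2 The improving keys have small overlaps

Every key except the first is also a value, so the sets $F,N,B$ are not independent of the keys. A random relabeling deals with this.

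**Lemma C.2.** *With probability $1-o(1)$, for every sequence, every unsolved stationary vector and every $B'\subseteq B$,*

$$\sum_{b\in B'}\langle k_b,u\rangle^2\le C(|B'|+h)\,\frac{\log d}{d}\,\|u\|^2 .$$

*Proof.* Generate one context as $e_t=X_{\varrho(t)}$, where $X_1,\dots,X_T$ are i.i.d. and $\varrho$ is an independent uniform permutation. Define $\varphi(\varrho(t+1))=\varrho(t)$, with indices modulo $T$. Then $\varphi$ is a uniform $T$-cycle independent of $X$, and the value $X_l$ comes with the key $X_{\varphi(l)}$. Label each position by its value.

Take a union bound over the labels of $e_1$ and of the target, at a cost of $T^2$. With these fixed, the family of stationary triples $(F,N,B)$ depends only on $X$. Each of $F$ and $B$ determines its triple, so at most $2T^h$ triples have a given $h$. Each triple has at most $T^p$ subsets $B'$ of size $p$.

A uniform permutation is a $T$-cycle with probability $1/T$. At the cost of a further factor $T$, we may therefore take $\varphi$ uniform over all permutations. Given $X$, the triple $(\varphi F,\varphi N,\varphi B')$ is then uniform among disjoint triples of the given sizes. Thus the conditional failure probability is a number $\psi_X(|F|,|N|,p,h)$ that depends on the sets only through these sizes.

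For deterministic disjoint sets, the keys in $B'$ are independent of $u$. For large $C$ this gives

$$\mathbb E\,\psi_X\le\mathbb P\big(\chi_p^2>C(p+h)\log d\big)\le d^{-10(p+h)}.$$

Summing also over $|F|$, $|N|$ and the sequences, the failure probability is at most

$$nT^5\sum_{p,h\ge1}2T^{p+h}d^{-10(p+h)}=o(1).\qquad∎$$

### C.3 The sequences interact weakly

**Lemma C.3.** *With probability $1-o(1)$, $\|G^1\|_{\rm op}\le C\mu$.*

*Proof.* Condition on the match positions and on queries that satisfy the entrywise bounds in $\mathcal E$. Put $A_{il}=\langle q_i,q_l\rangle$. For a fixed unit vector $\alpha$, write $K_i\alpha_i=\alpha_{iy_i}q_i+s_i\xi_i$. Here $\sum_is_i^2\le1$, and the $\xi_i\sim\mathcal N(0,\mathrm{Id}/d)$ are independent. The quadratic form

$$\alpha^\top G^1\alpha=\sum_{i\ne l}A_{il}\langle K_i\alpha_i,K_l\alpha_l\rangle$$

splits into three parts:

- a constant of size at most $n\mu^2\le\mu$;
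- a centered Gaussian of variance at most $C\mu^2/d$;
- a centered quadratic form in standard Gaussians, whose matrix has operator norm at most $\mu/d$ and Frobenius norm at most $\mu/\sqrt d$.

The Hanson–Wright inequality [10, Theorem 6.2.1] bounds the tail at $x$ of a centered Gaussian quadratic form with matrix $M$ by $2\exp(-c\min\{x^2/\|M\|^2,\,x/\|M\|_{\rm op}\})$. Hence $|\alpha^\top G^1\alpha|\le C\mu$ outside an event of probability $4e^{-3d}$. Since $nT\le d$, a $\frac14$-net of the unit sphere has at most $9^d$ points. A union bound over the net finishes the proof. ∎

### C.4 Excluding unsolved limits

Work on $\mathcal E$ and on the events of Lemmas C.2 and C.3. Take any run, its limiting profile, and a matrix $U$ satisfying (4). Suppose $I\neq\emptyset$, and put

$$\Omega=\sum_{i\in I}h_i\delta_i^2\ge d^{-1/2},\qquad\epsilon_d=C(\log d)^{-1/2}.$$

**Step 1: many improving positions have decoupled margin below one.** Fix $i\in I$. For $b\in B_i$ we have $m_b^0-1=-\delta-\langle k_b,u\rangle$. Let $B'=\{b\in B_i:\langle k_b,u\rangle<-\delta/2\}$. Lemmas C.1 and C.2 give

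$$|B'|\,\delta^2/4\le\sum_{b\in B'}\langle k_b,u\rangle^2\le\epsilon_d(|B'|+h)\delta^2 .$$

Hence $|B'|\le h/2$, and

$$\sum_{b\in B_i}(m_b^0-1)_+^2\le2\epsilon_dh\delta^2. \tag{8}$$

At least $\lceil h/2\rceil$ positions $b\in B_i$ lie outside $B'$. Each of them has $m_b(U)-m_b^0\ge\delta/2$, by (4). Pair $\lceil h/2\rceil$ of these with distinct positions of $F_i$. Each margin is the difference of the two logits in its pair, so $\|z_i-z_i^0\|^2\ge h\delta^2/16$. Summing over $I$,

$$\|z-z^0\|^2\ge\Omega/16. \tag{9}$$

**Step 2: the energy inequality keeps the logits close.** Sum Lemma B.1 over $i$ and use the last inequality in (4). Since $|\gamma_b|=|\alpha_b-\alpha_b^0|$ on $B$, (8) gives

$$\langle\alpha-\alpha^0,z-z^0\rangle\le\|\alpha-\alpha^0\|\sqrt{2\epsilon_d\Omega}.$$

We have $z-z^0=G(\alpha-\alpha^0)+G^1\alpha^0$, and the spectrum of $G$ lies in $[\frac12,2]$. Therefore

$$\|z-z^0\|^2\le C\big(\epsilon_d\Omega+\|G^1\alpha^0\|^2\big).$$

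By (7), each solved sequence contributes $O(1)$ to $\|\alpha^0\|^2$. Lemmas C.1 and C.3 then give

$$\|G^1\alpha^0\|^2\le C\,\frac{\log d}{d}\Big(n+d(\log d)^{-3/2}\,\Omega\Big)=o(\Omega).$$

Thus $\|z-z^0\|^2=o(\Omega)$, which contradicts (9).

**Step 3: the rate.** We have shown that $I=\emptyset$, so $B=\emptyset$ and $\Delta=L$. Proposition A.3 gives $W_\tau/\Lambda_\tau\to\hat W/2$. With constants that now depend on the data, (1) and Lemma A.1 give $\|\nabla L\|\asymp Z\asymp L$ for large $\tau$. By smoothness and (3), $L(W_\tau)-L(W_{\tau+1})\asymp L(W_\tau)^2$. Hence $L(W_\tau)\asymp1/\tau$ and $\Lambda_\tau=\log\tau+O(1)$. ∎

## Appendix D. Proof of Theorem 3.1(b)

Assume $d^{3/4}\log d\le T\le c_0d$. For one sequence, condition on $y$ and let $\mathcal D$ be its set of $T-2$ distractors. Let $a^\dagger$ minimize $f$ over probability vectors supported in $\mathcal D$. It is stationary and unsolved, with $B=\{y\}$. In D.1 and D.2, the objects $F,N,u,\ell,\beta$ are those of $a^\dagger$.

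### D.1 The best mixture of distractors is sparse

**Lemma D.1.** *For each $t\in\mathcal D$, $\mathbb P(t\in F)\le C\sqrt{d\log d}/T$.*

*Proof.* Let $a'$ be the minimizer with position $t$ also removed. Let $\bar v'$ be its output, $r'=\bar v'-v_y$, and $Y=-\lambda_t(a')$. The optimality conditions show that $t\in F$ exactly when $Y>0$.

Suppose $Y>0$ and $\mathcal E$ holds. Convexity gives

$$f(a')-f(a^\dagger)\le-\sum_sa^\dagger_s\lambda_s(a')\le a_t^\dagger Y.$$

All tokens have norm at most $2$, so $Y\le16$. Moving a fraction $Y/16$ of the mass of $a'$ to position $t$ lowers $f$ by at least $Y^2/32$. Therefore $a_t^\dagger\ge Y/32$.

Given the other values, $Y$ is Gaussian with standard deviation $\|r'\|/\sqrt d$. On $\mathcal E$ we have $\|r'\|\ge\frac12$. For a standard Gaussian $\xi$ and every real $x$,

$$\mathbb P(\xi>x)\le C\,\mathbb P\big(\xi>x+(\log d)^{-1/2}\big)+d^{-2}.$$

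Indeed, for $x>2\sqrt{\log d}$ the left side is at most $d^{-2}$. Otherwise, use that the Gaussian hazard rate at $x$ is at most $1+x_+$. Consequently,

$$\mathbb P(t\in F)\le C\,\mathbb P\Big(a_t^\dagger>\frac1{64\sqrt{d\log d}}\Big)+Cd^{-2}.$$

The distractor values are exchangeable, so $\mathbb E\,a_t^\dagger=1/(T-2)$. Markov's inequality gives the claim. ∎

### D.2 The match can sink below the rejected distractors

Call a sequence *hiding* if

$$|F|\le\sqrt d\log d,\qquad\max_{s\in\mathcal D}\Big|\sum_{t\in\mathcal D}\langle k_t,k_s\rangle-1\Big|\le C\mu\sqrt T,\qquad\langle q,u\rangle\le-\frac{\|u\|}{\sqrt d}(\log d)^{-1/8}.$$

**Lemma D.2.** *A sequence is hiding with probability at least $\frac12-o(1)$. On $\mathcal E$, a hiding sequence satisfies*

$$m_y^0-1\ge c\,d^{-1/4}(\log d)^{-3/8}.$$

*Proof.* The first condition holds with probability $1-o(1)$ by Lemma D.1 and Markov's inequality. So does the second, by Gaussian tail bounds conditional on $k_s$.

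For the third, note that $q=e_y$ is the value of position $y-1$ only, and of no position if $y=1$. Let $F'$ be the support of the minimizer with position $y-1$ also removed, if that position exists. Let $u'$ be the separator of Appendix B for $F'$ and $\mathcal D\setminus F'$. The vector $u'$ is independent of $q$, so, given $u'$, we have $\langle q,u'\rangle\sim\mathcal N(0,\|u'\|^2/d)$. By Lemma D.1, with probability $1-o(1)$ we have $y-1\notin F$, and then $u=u'$. This proves the probability bound.

For a hiding sequence, $|N|\ge|F|$. Lemma 3.3 and (7) give

$$\|u\|^2\asymp|F|\ge c\sqrt{d/\log d}.$$

Sum the constraints defining $u$, and use $\sum_s\beta_s=0$ and $\|\beta\|_1\le C|F|$:

$$(T-2)\ell+|F|\ge\sum_{s\in\mathcal D}\beta_s\sum_{t\in\mathcal D}\langle k_t,k_s\rangle\ge-C\mu\sqrt T\,|F| .$$

It follows that

$$-\ell\le C\frac{\|u\|}{\sqrt d}\left(\frac{\sqrt{d|F|}}{T}+\sqrt{\frac{|F|\log d}{T}}\right)\le C\frac{\|u\|}{\sqrt d}(\log d)^{-1/2}.$$

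Therefore $m_y^0-1=\ell-\langle q,u\rangle\ge\frac12\|u\|d^{-1/2}(\log d)^{-1/8}$, which gives the claim. ∎

### D.3 Constructing the trap

The sequences are independent. With probability at least $1-(\frac12+o(1))^n-o(1)=1-2^{-n}-o(1)$, the event $\mathcal E$ holds and some sequence $i$ is hiding. Consider the profile in which sequence $i$ is at $a^\dagger$ and all others are solved. Then $B=\{(i,y_i)\}$.

Apply Lemma B.1 to $U=\hat U$. Its coefficients vanish on $B$ and satisfy complementary slackness on $N$. Thus $\langle\alpha_l-\alpha_l^0,z_l-z_l^0\rangle\le0$ for every sequence $l$. We also have $z_l-z_l^0=G_l^0(\alpha_l-\alpha_l^0)+(G^1\alpha)_l$. By Lemma 3.3,

$$\|\alpha_l-\alpha_l^0\|+\|z_l-z_l^0\|\le C\mu\sum_{l'\ne l}\|\alpha_{l'}\|. \tag{10}$$

By (7), $\|\alpha_i^0\|\asymp\sqrt{|F|}$ and $\|\alpha_l^0\|\le C$ for $l\neq i$. Summing (10) and using $n\mu=o(1)$ gives

$$\sum_l\|\alpha_l\|\le C\big(n+\sqrt{|F|}\big)=o(1/\mu).$$

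Substituting into (10) shows that $\|\alpha_l\|\le C$ for $l\ne i$. Substituting once more,

$$\|\alpha_i-\alpha_i^0\|+\|z_i-z_i^0\|\le Cn\mu\le Cd^{-1/4}(\log d)^{-1/2}. \tag{11}$$

This is of smaller order than the excess margin in Lemma D.2. Hence $m_{iy_i}(\hat U)>1$, and Proposition A.4 provides the open set of initializations.

The bounds on $|F|$ were shown above. The limiting loss is $f_i(a^\dagger)$. It is at least $\frac12(1-3\mu)$ and at most the loss of uniform attention on $\mathcal D$, so it equals $\frac12+o(1)$. Finally, $\hat U$ gives the positions of $F$ a larger logit than the match, so it is not a positive multiple of $\hat W$. ∎

## Appendix E. Proof of Corollary 3.2

Fix $U\neq0$ and draw a new sequence with query $q$. The match logit $q^\top Uq$ has mean $\operatorname{tr}(U)/d$ and variance at most $2\|U\|^2/d^2$. Given $q$, the distractor logits are independent $\mathcal N(0,\|Uq\|^2/d)$ variables.

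The variable $V=d\|Uq\|^2/\|U\|^2$ is a convex combination of independent $\chi_1^2$ variables. So $\mathbb EV=1$ and $\mathbb Ee^{-sV}\le(1+2s)^{-1/2}$ for $s>0$. It is therefore bounded away from $0$ and $\infty$ in probability, uniformly in $U$. The largest distractor logit is thus at most of order $\|U\|\sqrt{\log d}/d$, and it is of order $\|U\|\sqrt{\log T}/d$ when $T\to\infty$. We conclude that:

- $\operatorname{Acc}(U)\to1$ if $\operatorname{tr}(U)/(\|U\|\sqrt{\log d})\to\infty$;
- $\operatorname{Acc}(U)\to0$ if $|\operatorname{tr}U|\le\|U\|$ and $T\to\infty$.

Ties have probability zero, so $\operatorname{Acc}$ is continuous away from the origin. It is also invariant under positive scaling. It therefore suffices to consider the limiting directions.

**The trap.** We have $\operatorname{tr}\hat U=\sum_l\langle K_l\alpha_l,q_l\rangle$. Each term with $l\neq i$ is $O(1)$. By (7), (11) and $\beta_y=0$, the term $l=i$ has size at most $C\mu(|F|+n)$. Hence

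$$|\operatorname{tr}\hat U|\le C\big(n+(\log d)^{3/2}\big),\qquad\|\hat U\|\ge c\|\alpha_i\|\ge c\,d^{1/4}(\log d)^{-1/4}.$$

So $|\operatorname{tr}\hat U|=o(\|\hat U\|)$, and $\operatorname{Acc}(\hat U)=o(1)$.

**The max-margin separator.** The matrix $\hat W$ is a nonnegative combination of its constraint vectors, with coefficients summing to $\|\hat W\|^2$. On $\mathcal E$ the identity has all margins at least $\frac12$, so $\operatorname{tr}\hat W\ge\frac12\|\hat W\|^2$. The logits of each sequence have squared norm at least $\frac12$, and $\|G\|_{\rm op}\le2$, so $\|\hat W\|^2\ge n/4$. Therefore $\operatorname{tr}\hat W\ge\frac14\sqrt n\,\|\hat W\|$. This gives $\operatorname{Acc}(\hat W)=1-o(1)$ when $n/\log d\to\infty$. ∎
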